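# On the Split Closures of Mathematical Programs with Indicator Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs in $d$ bounded continuous variables in which binary indicators select, at a fixed cost, one convex set from each of several disjunctions. We ask how many rounds of general-purpose cuts it takes until the choice between a bigM and a convex hull formulation stops mattering. Suppose that the convex objective and the costs are nonnegative and that no further constraints link the indicators. Then $O(d^2\log^4(m/\varepsilon))$ rounds of split cuts reduce the relative gap of either formulation to $\varepsilon$, where $m$ is the total number of terms. For on/off constraints, $O(d^4\log^4(d/\varepsilon))$ rounds suffice, whatever the number of constraints and the value of $M$. On the same class, lift-and-project cuts can need $d/\varepsilon-d-1$ rounds, and split cuts can need $\log_2(1/\varepsilon)-1$.

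If the terms of each disjunction are disjoint, the first bound also holds for approximating the whole mixed-integer hull, under arbitrary convex side constraints.

## 1. Introduction

Many models with logical implications have few continuous variables and a great many indicators. We study the problem

$$
\begin{aligned}
\mathrm{OPT}=\min\ & f(x)+\sum_{j\in J}c_jz_j\\
\text{subject to }& [z_j=1]\implies[x\in S_j] && \forall\, j\in J\\
& \sum_{j\in J_k}z_j=1 && \forall\, k=1,\dots,K\\
& x\in X,\quad z\in\{0,1\}^J .
\end{aligned}\tag{P}
$$

The set $J$ of $m\ge 2$ *terms* is partitioned into *disjunctions* $J_1,\dots,J_K$. Throughout, $X\subset\mathbb R^d$ is compact and convex, each $S_j\subseteq X$ is closed and convex, $f:\mathbb R^d\to\mathbb R$ is convex and nonnegative on $X$, $c\ge0$, and (P) is feasible.

In the *on/off* case, disjunction $k$ has two terms: a set $S_k$ at cost $0$, and $X$ itself at cost $w_k$. Examples are support vector machines with the hard margin loss [10] and the deletion of as few constraints as possible from an infeasible system.

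Bonami, Lodi, Tramontani and Wiese [9] compare bigM and convex hull formulations of indicator constraints, before and after cutting. On their classification instances with weak preprocessing [9, Table 1], the mean gap is 96.58% for the bigM formulation and 96.54% for the convex hull formulation. The lift-and-project closure of the former leaves 94.65%. Its strengthened version, a heuristic for the split closure, leaves 14.39%. In that experiment the family of cuts matters far more than the formulation. This suggests a question that we have not found in the literature.

> How many rounds of cuts of each family bring every formulation of (P) within $\varepsilon$ of the optimum? Must this number grow with the number of indicators?

**Paper Contribution.** Let $0<\varepsilon\le1/2$. All constants hidden in $O(\cdot)$ are absolute.

- For (P), $O(d^2\log^2m+d\log^4(m/\varepsilon))$ rounds of split cuts give a lower bound of at least $(1-\varepsilon)\mathrm{OPT}$ (Theorem 2).
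- If the terms of each disjunction are disjoint, the same number of rounds approximates the mixed-integer hull itself. Further continuous variables and convex constraints are then allowed (Theorem 3).
- In the on/off case, $O(d^4\log^4(d/\varepsilon))$ rounds suffice, independently of $m$ (Theorem 4).
- In the on/off case, the same guarantee requires at least $d/\varepsilon-d-1$ rounds of lift-and-project cuts, and at least $\log_2(1/\varepsilon)-1$ rounds of split cuts (Theorem 5).

For on/off constraints in fixed dimension, the worst-case number of rounds is therefore polylogarithmic in $1/\varepsilon$ for split cuts and at least linear in $1/\varepsilon$ for lift-and-project cuts. The upper bounds are informative when $d$ is small compared with $m$. They concern the strength of the closures and not running times: separating split cuts is NP-hard in general [12].

**Paper Organization.** Section 2 defines the relaxations and closures and reviews earlier work. Section 3 proves an abstract rank bound, which is the core of the paper. Section 4 applies it to (P). Section 5 gives the lower bounds, and Section 6 lists what remains open.

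## 2. Relaxations and Closures

### 2.1. The relaxations

A bigM formulation enforces an inequality $g(x)\le0$ of $S_j$ by $g(x)\le M(1-z_j)$. A convex hull formulation convexifies each disjunction separately, in a lifted space [14] or in the original one [9,21,23]. Other ways around large constants include combinatorial Benders cuts [17] and conic relaxations that exploit the objective [13]. We use only the following properties of a formulation.

**Definition 1** *A* relaxation *is a compact convex set $R$ of points $p=(x,y,z)$, possibly with further continuous coordinates, all of which satisfy*

$$x\in X,\quad y\ge f(x),\quad z\ge0,\quad \sum_{j\in J_k}z_j=1\ \ \forall k,\quad [z_j=1]\implies[x\in S_j]\ \ \forall j .$$

*Its bound is $\mathrm{LB}(R)=\min\{y+c^Tz: p\in R\}$, with $\mathrm{LB}(\emptyset)=\infty$.*

The continuous relaxations of the bigM and convex hull formulations qualify once we add $y\le\max_Xf$. Term $j$ need not restrict $x$ at all when $z_j<1$, so $M$ may be arbitrarily large. Our proofs do not need $R$ to contain every feasible solution, so $R$ may include side constraints. The value OPT always refers to (P) without them.

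### 2.2. The closures

The *split closure* [18] of $R$ is the intersection, over all integer $(\pi,\pi_0)$, of the sets

$$\operatorname{conv}\{p\in R:\ \pi^Tz\le\pi_0\ \text{ or }\ \pi^Tz\ge\pi_0+1\}.$$

The *lift-and-project closure* [2] uses only the disjunctions $z_j\le0$ or $z_j\ge1$. We write $R^{(r)}$ and $R^{[r]}$ for the results of $r$ rounds of the first and of the second operation.

For either closure, as many rounds as there are binary variables give the mixed-integer hull [2]. In general this many can be necessary, even for split cuts [19]. Bhardwaj and Narayanan [5,6] recently obtained bounds on the split rank that are polynomial in the encoding length.

The closest earlier bounds that we know concern Chvátal–Gomory cuts for pure 0-1 sets. Chvátal, Cook and Hartmann [15] derive the stability number $\alpha$ of an $n$-vertex graph in $O(\alpha\log n)$ rounds. Benchetrit et al. [4] approximate valid inequalities within $1-\varepsilon$ in $\nu/\varepsilon$ rounds when every $\nu$-dimensional face of the cube contains a feasible point. For (P), the parameters corresponding to $\alpha$ and $\nu$ can be linear in $m$ already for $d=1$.

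We read membership in a closure probabilistically. All random points below take finitely many values.

**Observation 1** *Let $g$ be an affine function of $z$ with integer coefficients and integer constant term, and let $p\in R^{(t+1)}$. By definition there is a random point $p'\in R^{(t)}$ with $\mathbb Ep'=p$ and $g(p')\notin(0,1)$. We say that $p'$ is obtained by* splitting $p$ on $g$. *Moreover:*

1. *If $g\ge0$ on $R$, then $\Pr[g(p')\ne0]\le g(p)$.*
2. *If an affine function maps $R$ into $[0,1]$ and equals $0$ or $1$ at $p$, then it has the same value at $p'$.*

## 3. Working with few patterns: an abstract rank bound

In this section $R$ is any compact convex set whose closures are taken with respect to variables $z$, and $y$ is a nonnegative affine function on $R$. Let $u_1,\dots,u_n$, with $n\ge2$, be affine functions of $z$ with integer coefficients and constant terms that map $R$ into $[0,1]$. Repetitions are allowed. One may think of $u_i=1$ as switching off constraint $i$ at unit cost. Write $[n]=\{1,\dots,n\}$.

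**Theorem 1** *Let $\mathcal V$ be a family of at most $N$ subsets of $[n]$, called* patterns, *with prices $\varphi(V)$, and let $\tau\ge0$. Assume that*

- *(A1) $\varphi(V)+|V|\ge\tau$ for every pattern $V$;*
- *(A2) for every $p\in R$ there is a pattern $V(p)$ with $\varphi(V(p))\le y(p)$ and $u_i(p)>0$ for all $i\in V(p)$.*

*For $0<\delta\le1/2$ there is*

$$r=O\Big(\log(nN)\,\log^2\frac n\delta\,\log\frac{\tau+1}{\delta}\Big)$$

*such that every $p\in R^{(r)}$ has the following properties.*

1. *If $y(p)+\sum_iu_i(p)\le\tau$, then $p$ is the mean of a random point of $R$ at which $u\in\{0,1\}^n$ with probability at least $1-\delta$.*
2. *$y(p)+\sum_iu_i(p)\ge(1-\delta)\tau$.*

The proof repeatedly makes a sample of the $u_i$ integral and reads off a pattern. The sampling rate adapts to the distance between $u$ and the previous pattern, so the sampling error is a small fraction of that distance. We show that the expected distance is then essentially halved in each phase. Otherwise a later pattern would violate (A1).

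### 3.1. Nested samples

Put $\eta=1/15$ and $h=\lceil\log_2n\rceil$. Suppose every $i\in[n]$ has a label in $\{0,1\}^h$. A binary string of length $\ell\le h$ defines a *block* $I$, consisting of the indices whose label starts with that string. The block has *depth* $\ell$ and *multiplier* $\lambda=2^\ell$, and it has two children if $\ell<h$. Blocks with different strings are regarded as different.

Let $\mathcal Q$ consist of $[n]$ and all sets $(V'\cup V'')\setminus V$ and $V\setminus(V'\cup V'')$ with $V,V',V''\in\mathcal V\cup\{\emptyset\}$. The next lemma is a standard relative approximation, cf. [20].

**Lemma 1** *There are labels and a number $2\le\kappa=O(\log(nN))$ such that, for every block $I$ with multiplier $\lambda$ and every $Q\in\mathcal Q$,*

$$(1-\eta)\lambda|Q\cap I|-\kappa(\lambda-1)\ \le\ |Q|\ \le\ (1+\eta)\lambda|Q\cap I|+\kappa(\lambda-1).\tag{1}$$

*In particular, blocks of depth $h$ have at most $2\kappa$ elements.*

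*Proof.* Choose the labels independently and uniformly, and put $a=(5/\eta)\ln(8n|\mathcal Q|)$. The variable $Y=|Q\cap I|$ is binomial with mean $\mu=|Q|/\lambda$. For $s=\eta\mu/2+a$, Bernstein's inequality gives

$$\Pr[|Y-\mu|\ge s]\le2\exp\Big(-\frac{s^2}{2\mu+2s/3}\Big)\le2e^{-\eta a/5}=\frac1{4n|\mathcal Q|}.$$

There are fewer than $4n$ blocks. Hence some labeling satisfies $\big|\lambda Y-|Q|\big|\le\eta|Q|/2+a\lambda$ for all $I$ and $Q$. For $\lambda\ge2$ this implies (1) with $\kappa=4a$, and for $\lambda=1$ (1) is trivial. The last claim follows from the left inequality with $Q=[n]$ and $\lambda\ge n$. □

### 3.2. Making a sample integral

Given $V\subseteq[n]$, define the *deviations* from $V$ by $v_i=1-u_i$ for $i\in V$ and $v_i=u_i$ for $i\notin V$. Write $v(A;p)=\sum_{i\in A}v_i(p)$.

**Lemma 2** *Let $0<\beta<1$, $\sigma=\kappa h/\eta$ and $\rho=\lceil8\sigma\ln(n/\beta)\rceil$. For every $V\subseteq[n]$ and $p\in R^{(t+\rho)}$ there are a random point $p'\in R^{(t)}$ and a random block $I$, with multiplier $\lambda$, such that*

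- *(a) $\mathbb Ep'=p$;*
- *(b) $\mathbb E[\lambda\,v(A\cap I;p')]=v(A;p)$ for every $A\subseteq[n]$;*
- *(c) $\kappa\,\mathbb E[\lambda-1]\le\eta\,v([n];p)$;*
- *(d) with probability at least $1-\beta$, $u_i(p')\in\{0,1\}$ for all $i\in I$.*

*Proof.* Start with $p'=p$ and the block $I=[n]$ of depth $0$. Repeat the following two steps $\rho$ times.

1. While $v(I;p')>\sigma$, replace $I$ by one of its two children, chosen uniformly at random. This is never required at depth $h$, where $|I|\le2\kappa\le\sigma$.
2. Let $F=\{i\in I:0<v_i(p')<1\}$. If $0<|F|<2\sigma$, split $p'$ on $v_i$ for one $i\in F$. If $|F|\ge2\sigma$, let $F_0$ consist of the $\lfloor|F|/(2\sigma)\rfloor$ elements of $F$ with the smallest deviations, and split $p'$ on $\sum_{i\in F_0}v_i$.

At most $\rho$ splits are made, so $p'\in R^{(t)}$, and (a) holds.

The quantity $\lambda\,v(A\cap I;p')$ keeps its conditional mean under a split. It also does so under a passage to a random child, since $\lambda$ doubles and each index survives with probability $1/2$. It is therefore a martingale with a bounded number of steps, which gives (b).

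In particular, $\lambda\,v(I;p')$ is a nonnegative martingale starting at $v([n];p)$. A block of depth $\ell$ is left only when this martingale exceeds $2^\ell\sigma$. By the maximal inequality this has probability at most $v([n];p)/(2^\ell\sigma)$, and it increases $\lambda$ by $2^\ell$. Summing over $\ell<h$ gives $\mathbb E[\lambda-1]\le h\,v([n];p)/\sigma$, which is (c).

By Observation 1, the set $F$ never gains an element. In the first case of step 2 it loses at least one. In the second case $v(F_0;p')\le|F_0|\sigma/|F|\le1/2$ before the split. So with probability at least $1/2$ it loses all of $F_0$, and $|F_0|\ge|F|/(4\sigma)$. Each repetition therefore multiplies $\mathbb E|F|$ by at most $1-1/(8\sigma)$. At the end $\mathbb E|F|\le\beta$, which gives (d). □

### 3.3. Halving the distance

*Proof of Theorem 1.* Put $\beta=\delta/(30n)$, $T=\lceil\log_2(2(\tau+1)/\delta)\rceil$ and $r=(T+1)\rho$. This $r$ has the stated order. Let $p\in R^{(r)}$ and $U=\sum_iu_i(p)$, and assume $y(p)+U\le\tau$.

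Set $p^0=p$ and $V_0=\emptyset$. For $t=0,\dots,T$, apply Lemma 2 to $V_t$ and $p^t$, conditionally on the past. Call the outcome $p^{t+1},I_t,\lambda_t$, and set $V_{t+1}=V(p^{t+1})$. Let $v^t$ denote the deviations from $V_t$, and define

$$D_t=\mathbb E\,v^t([n];p^t),\qquad G_t=\mathbb E\,v^t(V_t;p^t).$$

Since $\mathbb Ep^t=p$, we have

$$D_t=U-\mathbb E|V_t|+2G_t.\tag{2}$$

For $t\ge1$, (A1) and (A2) give $|V_t|\ge\tau-y(p^t)$. Taking expectations and using (2),

$$\mathbb E|V_t|\ge U\quad\text{and}\quad D_t\le2G_t\qquad(t\ge1).\tag{3}$$

Let $W$ be either $V_{t+1}$ or, if $t<T$, the union $V_{t+1}\cup V_{t+2}$. If $u_i(p^{t+1})=0$, then $u_i$ remains $0$ at all later points, so $i\notin W$ by (A2). Hence, whenever $u(p^{t+1})$ is integral on $I_t$,

$$|(W\setminus V_t)\cap I_t|\le v^t(I_t\setminus V_t;p^{t+1}),\qquad |(V_t\setminus W)\cap I_t|\ge v^t(I_t\cap V_t;p^{t+1}).$$

The sets $W\setminus V_t$ and $V_t\setminus W$ lie in $\mathcal Q$ for every outcome, so (1) applies although $W$ depends on $I_t$. Let $\chi$ be the indicator of the event that $u(p^{t+1})$ is not integral on $I_t$. Then

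$$
\begin{aligned}
|W\setminus V_t|&\le(1+\eta)\lambda_t\,v^t(I_t\setminus V_t;p^{t+1})+\kappa(\lambda_t-1)+n\chi,\\
|V_t\setminus W|&\ge(1-\eta)\lambda_t\,v^t(I_t\cap V_t;p^{t+1})-\kappa(\lambda_t-1)-n\chi.
\end{aligned}
$$

Indeed, when $\chi=1$ the first inequality is trivial, and the right-hand side of the second is nonpositive by (1) with $Q=[n]$. Taking expectations and using Lemma 2,

$$\mathbb E|W\setminus V_t|\le(1+\eta)(D_t-G_t)+\eta D_t+n\beta,\tag{4}$$

$$\mathbb E|V_t\setminus W|\ge(1-\eta)G_t-\eta D_t-n\beta.\tag{5}$$

Now let $t<T$. We bound $\mathbb E|V_{t+1}\setminus V_{t+2}|$ from both sides. Since $|W|=|V_t|+|W\setminus V_t|-|V_t\setminus W|$, relations (2), (4) and (5) give

$$\mathbb E|V_{t+1}\cup V_{t+2}|\le U+3\eta D_t+2n\beta .$$

Subtracting $\mathbb E|V_{t+2}|\ge U$, we obtain

$$\mathbb E|V_{t+1}\setminus V_{t+2}|\le3\eta D_t+2n\beta .$$

On the other hand, (5) at time $t+1$ with $W=V_{t+2}$, together with (3), gives

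$$\mathbb E|V_{t+1}\setminus V_{t+2}|\ge\frac{1-3\eta}{2}D_{t+1}-n\beta .$$

As $\eta=1/15$, the two bounds yield $D_{t+1}\le D_t/2+15n\beta/2$. Since $D_0=U\le\tau$, it follows that $D_T\le2^{-T}\tau+15n\beta\le\delta$.

The point $p^T$ lies in $R^{(\rho)}$, so we may split it on $\sum_iv_i^T$. The resulting point has mean $p$. By Observation 1, all its deviations vanish with probability at least $1-D_T$. This proves the first statement.

At a point of $R$ where $u$ is binary, (A2) and (A1) give $y+\sum_iu_i\ge\tau$. At every other point this sum is nonnegative. So the second statement follows from the first when $y(p)+U\le\tau$, and it is trivial otherwise. □

**Example 1** *Let $R$ be the edge relaxation of the stable set polytope of a graph with $n$ vertices and $N$ maximal stable sets. Take $u_i=1-z_i$, $y=0$, $\varphi=0$ and $\tau=n-\alpha$, with the complements of the maximal stable sets as patterns. Theorem 1 with $\delta=1/(2n)$, followed by one split on $\sum_iz_i$, shows that $\sum_iz_i\le\alpha$ has split rank $O(\log(nN)\log^3n)$, however large $\alpha$ is.*

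## 4. Working with few continuous variables: indicator constraints

The patterns for (P) come from a standard use of Helly's theorem, see [1]. That theorem states that a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.

Order $X$ lexicographically by $(f(x),x_1,\dots,x_d)$. For $B\subseteq J$ let $S_B=X\cap\bigcap_{j\in B}S_j$. If $S_B\neq\emptyset$, let $x(B)$ be its least point, which exists by compactness. Let $C$ be the set of all points $x(B)$.

**Lemma 3** *If $S_B\ne\emptyset$, then $x(B)=x(B')$ for some $B'\subseteq B$ with $|B'|\le d$. Hence $|C|\le(m+1)^d$.*

*Proof.* The points of $X$ that strictly precede $x(B)$ form a convex set, because $f$ is convex. This set and the sets $S_j$, $j\in B$, have empty intersection. By Helly's theorem, so do at most $d+1$ of them. The first set must be among these, since $S_B\ne\emptyset$. The others define $B'$. □

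### 4.1. General disjunctions

A point of $C$ may violate all terms of some disjunction. We deal with this first, by an argument in the spirit of centerpoint cutting-plane methods [3].

**Lemma 4** *There is $r_0=O(d^2\log^2m)$ with the following property. For every relaxation $R$ and every $p=(x,y,z)\in R^{(r_0)}$, problem (P) has a feasible solution $(\bar x,\bar z)$ with $\bar x\in C$, $f(\bar x)\le y$ and $\operatorname{supp}\bar z\subseteq\operatorname{supp}z$.*

*Proof.* Put $s=\lfloor(d+1)\ln|C|\rfloor+1$ and $r_0=s\lceil\log_2m\rceil$, and suppose that no such solution exists. Starting at $p$, we split repeatedly and always move to an outcome whose $y$-coordinate has not increased. At the current point $p'=(x',y',z')$ define

$$B=\{j:z'_j=1\},\qquad A=\{a\in C\cap S_B: f(a)\le y\}.$$

The set $A$ contains $x(B)$, because $x'\in S_B$ and $f(x')\le y'\le y$. Along the way $B$ can only grow, while $A$ and $\operatorname{supp}z'$ can only shrink.

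Call a term $j$ *popular* if $S_j$ contains more than $\frac d{d+1}|A|$ points of $A$. Any $d+1$ popular sets share a point of $A$. By Helly's theorem, the convex sets $S_j\cap\{f\le y\}$ with $j$ popular have a common point. If every disjunction had a popular term in $\operatorname{supp}z$, then one such term per disjunction, together with the least point of their intersection, would give the desired solution.

So some disjunction $J_k$ has no popular term in $\operatorname{supp}z$. Split on the sum of the indicators in one half of $J_k\cap\operatorname{supp}z'$. The sum becomes $0$ or $1$, so one of the two halves leaves the support. After at most $\lceil\log_2m\rceil$ such splits, $z'_j=1$ for some $j\in J_k\cap\operatorname{supp}z$. This term was not popular, so $|A|$ has been multiplied by at most $d/(d+1)$. After $s$ repetitions $A$ is empty, a contradiction. □

**Theorem 2** *For $0<\varepsilon\le1/2$ there is $r=O(d^2\log^2m+d\log^4(m/\varepsilon))$ such that every relaxation $R$ of (P) satisfies $\mathrm{LB}(R^{(r)})\ge(1-\varepsilon)\mathrm{OPT}$.*

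*Proof.* We may assume $\mathrm{OPT}>0$, and scale $f$, $y$ and $c$ so that $\mathrm{OPT}=\omega:=\lceil2m/\varepsilon\rceil$. Let $\hat c_j=\min\{\lfloor c_j\rfloor,\omega\}$. With costs $\hat c$, every feasible solution has value at least $\tau:=\omega-m$. Indeed, either it uses a term with $\hat c_j=\omega$, or it loses less than one unit per disjunction.

For $k\le K$ and $\ell=1,\dots,\omega$ put

$$u_{k\ell}=\sum\{z_j: j\in J_k,\ \hat c_j\ge\ell\}.$$

These $n=K\omega$ functions sum to $\hat c^Tz$. To each $a\in C$ that satisfies at least one term of every disjunction, associate the pattern

$$V_a=\big\{(k,\ell):\ \ell\le\min\{\hat c_j: j\in J_k,\ a\in S_j\}\big\}.$$

The price of a pattern is the least $f(a)$ among the points that produce it. The number $f(a)+|V_a|$ is the value of a feasible solution under $\hat c$, so (A1) holds.

For $p\in R^{(r_0)}$, take $(\bar x,\bar z)$ from Lemma 4. If $(k,\ell)\in V_{\bar x}$, then the term $j\in J_k$ with $\bar z_j=1$ has $\hat c_j\ge\ell$. Hence $u_{k\ell}(p)\ge z_j>0$, and (A2) holds on $R^{(r_0)}$.

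Apply Theorem 1 to $R^{(r_0)}$ with $N=(m+1)^d$ and $\delta=\varepsilon/2$. After $O(d\log^4(m/\varepsilon))$ further rounds,

$$y+c^Tz\ge(1-\varepsilon/2)(\omega-m)\ge(1-\varepsilon)\omega.\qquad\square$$

### 4.2. Disjoint terms

When $x$ nearly determines $z$, the form of the objective plays no role. Let $R_I$ be the convex hull of the points of $R$ with binary $z$. Recall that $R$ may involve any number of further continuous variables and convex constraints.

**Theorem 3** *Assume that for each $x\in X$ there are at most $m^d$ vectors $z$ such that $(x,z)$ is feasible for (P). For $0<\varepsilon\le1/2$ there is $r=O(d^2\log^2m+d\log^4(m/\varepsilon))$ such that every relaxation $R$ satisfies*

$$R^{(r)}\subseteq(1-\varepsilon)R_I+\varepsilon R .$$

*In particular, $R^{(r)}$ is empty if $R_I$ is.*

*Proof.* Treat the original $y$ as one of the further variables, and work with $f=0$ and $y=0$. Let $u_j=1-z_j$ for $j\in J$, and let $\tau=m-K$, so that $\sum_ju_j=\tau$ on $R$. As patterns, all of price $0$, take the sets $\{j:\bar z_j=0\}$ for feasible $(\bar x,\bar z)$ with $\bar x\in C$. There are at most $m^d(m+1)^d$ of them, and each has size $\tau$.

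Property (A2) holds on $R^{(r_0)}$ by Lemma 4. Indeed, if $\bar z_j=0$, then another term of the same disjunction lies in $\operatorname{supp}z$, so $u_j>0$.

By the first statement of Theorem 1 with $\delta=\varepsilon$, each $p\in R^{(r)}$ equals $qa+(1-q)b$ with $a\in R_I$, $b\in R$ and $q\ge1-\varepsilon$. Since $a\in R$ and $R$ is convex, the claim follows. □

**Observation 2** *The assumption holds if the terms of each disjunction are pairwise disjoint. It also holds if each disjunction consists of the two closed sides of a hyperplane and no $d+1$ of these hyperplanes meet.*

### 4.3. On/off constraints

We now remove the dependence on $m$. In the on/off case we index the sets by $k\le K$, and $u_k$ denotes the indicator of the term $X$. With $\mathrm{viol}(x)=\{k:x\notin S_k\}$, the optimal value for a weight vector $w$ is

$$\mathrm{OPT}(w)=\min_{x\in X}\ f(x)+w(\mathrm{viol}(x)).$$

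We use two reductions, both based on known ideas. The first replaces $w$ by random integer weights. It is a sampling-and-discarding bound like that of Campi and Garatti [11], proved by the method of Clarkson and Shor [16].

**Lemma 5** *Suppose that $\mathrm{OPT}(w)=\omega$ is an integer and $\varepsilon\omega\ge2$. Let the $\xi_k$ be independent Poisson variables with means $w_k$. Then*

$$\Pr[\mathrm{OPT}(\xi)<(1-\varepsilon)\omega]\le4\omega^de^{-\varepsilon^2\omega/8}.$$

*Proof.* Take $\xi_k$ copies of constraint $k$, and mark each copy independently with probability $1/\omega$. Let $Y$ be the set of constraints with a marked copy. Let $\mathcal E$ be the event that $S_Y\ne\emptyset$ and

$$f(x(Y))+\xi(\mathrm{viol}(x(Y)))<(1-\varepsilon)\omega .$$

Fix $\xi$ with $\mathrm{OPT}(\xi)<(1-\varepsilon)\omega$. Let $B$ be the set of constraints with $\xi_k>0$ that a chosen optimal point satisfies. Then $x(B)$ is also optimal, and it violates fewer than $\omega$ copies. Take $B'\subseteq B$ from Lemma 3. With probability at least $\omega^{-d}(1-1/\omega)^\omega\ge\omega^{-d}/4$, we have $B'\subseteq Y$ and no copy violated by $x(B)$ is marked. In that case $x(Y)=x(B)$ and $\mathcal E$ occurs. The probability in the statement is thus at most $4\omega^d\Pr[\mathcal E]$.

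Now condition on the numbers of marked copies, with $S_Y\ne\emptyset$, and put $a=\omega-f(x(Y))\le\omega$. The numbers of unmarked copies are independent of the numbers of marked ones, and $x(Y)$ violates no marked copy. So $\xi(\mathrm{viol}(x(Y)))$ is Poisson with mean

$$(1-1/\omega)\,w(\mathrm{viol}(x(Y)))\ge(1-1/\omega)a\ge a-1 .$$

The event $\mathcal E$ requires this variable to be less than $a-\varepsilon\omega$, which is possible only if $a>\varepsilon\omega\ge 2$. Its probability can only increase if the mean is lowered to $a-1$. The Poisson lower tail bound then gives

$$\Pr[\mathcal E]\le\exp\big(-(\varepsilon\omega-1)^2/(2\omega)\big)\le e^{-\varepsilon^2\omega/8}.\qquad\square$$

The second reduction discards all but boundedly many copies. It is a Helly theorem with tolerance, cf. [22], proved by a set-pair argument going back to Bollobás [8].

**Lemma 6** *Let $\Omega$ be a set of $\xi_k$ copies of each constraint $k$, and let $\omega\ge2$ be an integer. There is $\Omega'\subseteq\Omega$ with $|\Omega'|\le4(d+1)\omega^{d+1}$ such that, for every $x\in X$,*

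$$f(x)+|\{\text{copies in }\Omega'\text{ violated by }x\}|\ \ge\ \min\{\mathrm{OPT}(\xi),\omega\}.$$

*Proof.* For $B\subseteq\Omega$ let $\psi(B)$ be the minimum of $f$ on $S_B$, or $\infty$ if $S_B$ is empty. By Lemma 3 and Helly's theorem, $\psi(B)$ is the largest value of $\psi$ on subsets of $B$ of size at most $d+1$.

List the subsets of $\Omega$ of size at most $d+1$ in nonincreasing order of $\psi$. Going through the list, keep a set $B$ if some $Z\subseteq\Omega$ with $|Z|\le\omega$ is disjoint from $B$ and meets all sets kept earlier. Let $B_1,\dots,B_s$ be the kept sets, with witnesses $Z_1,\dots,Z_s$, and put $\Omega'=\bigcup_iB_i$.

Let $Y$ contain each copy independently with probability $1/\omega$. The events $\{B_i\subseteq Y,\ Z_i\cap Y=\emptyset\}$ are pairwise disjoint, because $B_i$ meets $Z_j$ for $i<j$. Each has probability at least $\omega^{-d-1}/4$. Hence $s\le4\omega^{d+1}$.

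Given $x$, let $Z$ be the set of copies in $\Omega'$ that it violates. If $|Z|>\omega$ we are done. Otherwise, consider the first set in the list that is disjoint from $Z$. It was kept, and its value is $\psi(\Omega\setminus Z)$. It lies in $\Omega'\setminus Z$, so $x$ satisfies it. Therefore

$$f(x)+|Z|\ge\psi(\Omega\setminus Z)+|Z|\ge\mathrm{OPT}(\xi).\qquad\square$$

**Theorem 4** *For $0<\varepsilon\le1/2$ there is $r=O(d^4\log^4(d/\varepsilon))$ such that every relaxation $R$ of an on/off instance of (P) satisfies $\mathrm{LB}(R^{(r)})\ge(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $\omega$ be the least integer with $\varepsilon\omega\ge2$ and $4\omega^de^{-\varepsilon^2\omega/8}\le\varepsilon$. Then $\omega=O((d/\varepsilon)^3)$. We may assume $\mathrm{OPT}>0$, and scale so that $\mathrm{OPT}=\omega$.

Fix an integer vector $\xi\ge0$ with $\mathrm{OPT}(\xi)\ge\tau:=(1-\varepsilon)\omega$, and take $\Omega'$ from Lemma 6. We apply Theorem 1 with one function $u_k$ for each copy of $k$ in $\Omega'$, adding zero functions if there are fewer than two.

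The patterns are the sets of copies in $\Omega'$ violated by the points $x(B)$ with $B\subseteq\Omega'$. Each is priced at the least value of $f$ among the points that produce it. Lemma 6 gives (A1). For (A2), take as $B$ the copies with $u_k(p)=0$. The $x$-coordinate of $p$ lies in $S_B$, so $f(x(B))\le y$.

Here $\log n=O(d\log(d/\varepsilon))$, and $N\le(n+1)^d$ by Lemma 3. With $\delta=\varepsilon$, the number of rounds is

$$r=O\big(d^2\log(d/\varepsilon)\cdot d^2\log^2(d/\varepsilon)\cdot\log(d/\varepsilon)\big),$$

uniformly in $\xi$. We conclude that $y+\xi^Tu\ge(1-\varepsilon)^2\omega$ on $R^{(r)}$.

Now draw $\xi$ as in Lemma 5. The last inequality is valid with probability at least $1-\varepsilon$, and its left-hand side is always nonnegative. Since $\mathbb E\xi=w$, averaging gives $y+w^Tu\ge(1-\varepsilon)^3\omega$ on $R^{(r)}$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

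**Corollary 1** *In the on/off case with $f=0$, integer weights and $\mathrm{OPT}\ge1$, the gap is closed completely by $O(d^4\log^4(2d\,\mathrm{OPT}))$ rounds of split cuts.*

*Proof.* Theorem 4 with $\varepsilon=1/(2\,\mathrm{OPT})$, applied with $y=0$ as in Theorem 3, gives $w^Tu\ge\mathrm{OPT}-1/2$. One more split rounds this up. □

## 5. Lower Bounds

One family of on/off instances serves for both closures. Let $K>d$, $X=[-L,L]^d$, $f=0$ and $w_k=1$, and put

$$S_k=\{x\in X: g_k(x)=0\},\qquad g_k(x)=x_1+x_2k+\dots+x_dk^{d-1}-k^d .$$

Any $d$ of these equations have a common solution, by interpolation. No $d+1$ do, since a monic polynomial of degree $d$ has at most $d$ roots. Thus $\mathrm{OPT}=K-d$ for large $L$.

In this section we write $z_k=1-u_k$ and omit $y=0$. The convex hull formulation is

$$H=\{(x,z): z\in[0,1]^K,\ x\in z_kS_k+(1-z_k)X\ \ \forall k\}.$$

It is contained in every valid bigM relaxation, and closures preserve inclusion. The following bounds therefore hold for the bigM relaxations as well. The second adapts the factor-two argument of Bodur et al. [7] for packing sets.

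**Theorem 5** *Let $r\ge0$, and let $L$ be sufficiently large in terms of $d$, $K$ and $r$. Then*

1. *$\mathrm{LB}(H^{[r]})\le K\big(1-\frac d{r+d+1}\big)$;*
2. *if $d=1$, $\mathrm{LB}(H^{(r)})\le K(1-2^{-r-1})$.*

*Proof.* For the first claim, let $B,O\subseteq[K]$ be disjoint, with $|B|\le d$ and $|B|+|O|\le r$. Let $x\in\mathbb R^d$ solve the equations in $B$. Put

$$a=d-|B|,\qquad b=r+d+1-|B|-|O|,\qquad\theta=a/b<1 .$$

Let $p(x,B,O)$ be the point $(x,z)$ with $z_k=1$ on $B$, $z_k=0$ on $O$, and $z_k=\theta$ elsewhere.

Suppose $|B|+|O|<r$ and $z_k$ is fractional, so that $|B|<d$. Choose $x'$ solving the equations in $B\cup\{k\}$. Then $x''=(x-\theta x')/(1-\theta)$ solves those in $B$. Since $\theta\frac{a-1}{b-1}+(1-\theta)\frac a{b-1}=\theta$, we have

$$p(x,B,O)=\theta\,p(x',B\cup\{k\},O)+(1-\theta)\,p(x'',B,O\cup\{k\}).\tag{6}$$

Starting from $p(0,\emptyset,\emptyset)$, apply (6) recursively for every possible $k$. This generates finitely many points, none depending on $L$. Because $\theta<1$, they all lie in $H$ once $L$ is large. By (6) and induction on $t$, those with $|B|+|O|\le r-t$ lie in $H^{[t]}$. So $p(0,\emptyset,\emptyset)\in H^{[r]}$, and this point has the stated value.

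For the second claim, $S_k=\{k\}$. Let $L\ge2^{r+1}K$ and $L_t=(2^{r-t}-1)K$. We show by induction on $t\le r$ that $H^{(t)}$ contains the box

$$\Pi_t=\{(x,z):|x|\le L_t,\ 0\le z_k\le2^{-t-1}\ \ \forall k\}.$$

For $t=0$ this holds because $|x-kz_k|/(1-z_k)\le2L_0+K\le L$.

Let $(x,z)\in\Pi_{t+1}$ and $\pi_0<\pi^Tz<\pi_0+1$. Replacing $(\pi,\pi_0)$ by $(-\pi,-\pi_0-1)$ if necessary, assume $\pi_0\ge0$. Write $z=z^++z^-$, where $z^+$ keeps the coordinates with $\pi_k>0$, and let $s=\sum_kz_k^+$.

- If $\pi_0\ge1$, then $(x,z)$ is the midpoint of $(x,0)$ and $(x,2z)$.
- If $\pi_0=0$ and $s\ge1/2$, it is the midpoint of $(x,2z^+)$ and $(x,2z^-)$.
- If $\pi_0=0$ and $s<1/2$, it equals $\sum_kz_k^+(k,e_k)+(1-s)\big(x',z^-/(1-s)\big)$ for some $x'$ with $|x'|\le2|x|+K\le L_t$.

Each point used satisfies the split disjunction, and each either lies in $\Pi_t$ or is a feasible solution. Hence $\Pi_{t+1}\subseteq H^{(t+1)}$. The point of $\Pi_r$ with all $z_k=2^{-r-1}$ gives the claim. □

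Letting $K\to\infty$, we see that a relative gap of at most $\varepsilon$ on all on/off instances requires $r\ge d/\varepsilon-d-1$ rounds of lift-and-project cuts. It requires $r\ge\log_2(1/\varepsilon)-1$ rounds of split cuts, in every dimension, since unused coordinates may be added.

**Observation 3** *On these instances, fewer than $\mathrm{OPT}-1$ rounds of lift-and-project cuts leave a positive gap. By Corollary 1, $O(d^4\log^4(2d\,\mathrm{OPT}))$ rounds of split cuts close it.*

## 6. Conclusions

For problem (P) in fixed dimension, polylogarithmically many rounds of split cuts make up for any choice of the bigM constants, to within a relative gap $\varepsilon$. For on/off constraints the number of rounds depends only on $d$ and $\varepsilon$. Lift-and-project cuts can need a number of rounds linear in $1/\varepsilon$, even when started from the convex hull formulation.

Two questions remain open. First, for on/off constraints in fixed dimension our bounds are $\log(1/\varepsilon)$ and $\log^4(1/\varepsilon)$, and we do not know the true exponent. Second, the ramp loss model used in the experiments of [9] has a continuous slack variable for each observation, so the cost of a term depends on $x$. Our bounds in terms of the number of features do not cover that model, and extending them to convex term costs is the natural next step.
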